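# The Minimax Latency of Federated Pruning in Hierarchical Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model pruning shortens each round of hierarchical federated learning (HFL), because a device computes and uploads only the weights that it retains. How much it can shorten the whole training process has not been known. In this paper, we determine, up to logarithmic factors, the minimax latency of training a model with a prescribed pruning ratio $\rho$ in a device-edge-cloud network of identical devices. The loss is an arbitrary smooth non-convex function. The latency has a computation term and a communication term. The computation term does not depend on $\rho$, because the pruned weights have to be re-examined throughout training. The communication term is proportional to $1-\rho$, whereas the best protocol that compresses full gradients attains only $\sqrt{1-\rho}$. The lower bound holds for all randomized protocols, with arbitrary masks, local updates, encoders, and bandwidth allocation. It is attained by a new algorithm in which teams of devices rank weights from multilevel sketches. As a consequence, we obtain in closed form the smallest pruning ratio that any protocol can train within a given deadline.

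## I. Introduction

In federated learning (FL), devices train a common model without sharing their data. HFL places edge servers between the devices and the cloud, so that many devices can take part over short wireless links. Its speed is limited by the processors of the devices and by the uplink band that each cell shares.

Liu, Wang, Deng, and Nallanathan [1] proposed to relieve both limits by adaptive pruning. In their model, computation and upload times are proportional to the number of retained weights. They bounded the gradient norm of their algorithm, and they chose pruning ratios and bandwidth fractions that minimize this bound under a per-round deadline.

However, an upper bound for one algorithm leaves the underlying questions open. First, a cheaper round may make less progress, so the total latency need not fall. Second, gradient compression also reduces the upload, so it is unclear whether pruning achieves anything that compression cannot. Third, there is no benchmark for the pruning ratio that a deadline really forces.

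We answer these questions by finding the minimax latency of training a pruned model. Suppose that $N$ devices each process $\mu$ weights per second, and that $K$ cells each carry $r$ bits per second. The full model has $W$ weights, smoothness $L$, initial loss gap $\Delta$, and gradient variance $\sigma^2$. For sufficiently small target accuracy $\varepsilon$, the minimax latency is, up to logarithmic factors,

$$
\frac{L\Delta}{\varepsilon^2}\left(\frac{W\sigma^2}{N\mu\,\varepsilon^2}+(1-\rho)\,\frac{W\sigma}{\varepsilon\sqrt{\mu Kr}}\right). \tag{1}
$$

Theorem 2 gives the precise conditions and the other parameter regimes. Our contributions are the following.

- We prove that pruning does not reduce the total computation in the worst case. The first term of (1) contains the full size $W$, even if only polylogarithmically many weights are retained and the best pruned model is as good as the best dense model.
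- We prove that pruning is polynomially stronger than compression. If devices compute full gradients, the factor $1-\rho$ in (1) becomes $\sqrt{1-\rho}$ for the best possible encoders. Thus the cheaper computation on a pruned model pays off as a saving in communication.
- We give an algorithm that attains these latencies. It has no error floor, and it needs no assumption that gradients are sparse or bounded.
- We derive the optimal pruning ratio under a deadline, and the largest number of devices that a given band can use efficiently.

Section II reviews related works, and Section III describes the system and the algorithm. Section IV gives the convergence analysis and the minimax problem, which Section V solves. Section VI compares pruning with its alternatives, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Works

### A. Neural Network Pruning

Adaptive pruning for FL was developed in [2] and combined with wireless resource allocation in [1], [3], [4]. These works analyze particular algorithms. To our knowledge, no lower bound on the latency of federated pruning has been published.

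Sparse training methods such as [5] regrow pruned weights from occasional dense gradients. Our outer iteration is iterative hard thresholding [6]. Our accuracy measure is a quantitative form of the stationarity condition of Beck and Eldar [7].

### B. Efficient Federated Learning

The count sketch [8] was used in [9] to recover large gradient entries. Its error grows with the norm of the sketched vector, and this norm need not be small near an optimal pruned model. We therefore sketch only differences between averages of doubling size, in which the gradient cancels. The telescoping sum is borrowed from multilevel Monte Carlo [10]. Decoding against a local estimate is in the spirit of mean estimation with side information [11].

### C. Lower Bounds on Training Time

The closest results concern dense models. Shadowheart SGD [12] is time-optimal among methods that evaluate gradients at points chosen by the server and use a prescribed random sparsifier. For $\rho=0$, expression (1) agrees with its rate. Tyurin [13], [14] proved lower bounds that allow local steps, for zero-respecting methods with data-independent sparsification. The extension to all compressors and algorithms is listed as open in [14]. None of these works treats pruned models or pruned computation.

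Our converse uses the chain functions and soft projection of [15] and the progress-dependent noise of [16]. Those chains occupy new dimensions at every step, so they do not fit inside a pruned model. We build a recursive chain that erases and reuses its weights. We also need an exponentially strong form of the communication bound for Gaussian mean estimation in [17]. We prove it with Borell's inequality [18], following its use for the relay channel in [19].

## III. System Model

The network has a cloud server and $K$ edge servers, each serving $N/K$ devices. The data are independent and identically distributed (IID) across devices, with common loss $F:\mathbb R^W\to\mathbb R$. For a set $I$ of weights, $w_I$ denotes $w$ with all entries outside $I$ set to zero. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Model Pruning

The goal is to train an $s$-sparse model, that is, a model with at most $s$ nonzero weights. Its pruning ratio is $\rho=1-s/W$.

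A device accesses its data through *evaluations*. It chooses a mask $\mathcal M\subseteq\{1,\dots,W\}$ and a model $w$ that is zero outside $\mathcal M$. It then obtains $g(w,\xi)_{\mathcal M}$, the masked stochastic gradient on a fresh sample $\xi$. This is the local computation of [1]. Masks used during training may have any size, including $W$.

### B. Learning Process in HFL

**Algorithm 1** has a team size $M=2^\nu\le N$, a batch size $m$, an odd repetition number $R$, sketch lengths $D_1,\dots,D_\nu$, and a candidate number $s_0$. It divides $N'=M\lfloor N/M\rfloor\ge N/2$ devices into teams of size $M$, each with a cyclic order. Every cell shares its band equally. Training starts from $w=0$, and each round has five steps.

*Step 1. Broadcast.* The cloud broadcasts the current $s$-sparse model $w$. It assigns every weight an independent, uniformly random *owner* among the $N'$ devices. Let $O_n$ be the set owned by device $n$.

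*Step 2. Local computation.* Device $n$ retains the support of $w$ and the weights owned by its team. It averages $m$ evaluations at $w$ into a vector $X_n$. Only zero weights are pruned, so $X_n$ is unbiased on the mask.

*Step 3. Sketch upload.* For $i=1,\dots,\nu$, the cloud draws independent uniform hash values $h_i(j)\in\{1,\dots,D_i\}$ and signs $\chi_i(j)\in\{\pm1\}$. The $i$th sketch for owner $n$ is the linear map

$$
(\Pi_{n,i}\,y)_a=\sum_{j\in O_n:\ h_i(j)=a}\chi_i(j)\,y_j,\qquad a=1,\dots,D_i .
$$

List the team cyclically from $n$, and let $\bar X_n^i$ be the average of its first $2^i$ vectors, so that $\bar X_n^0=X_n$. Each of these $2^i$ devices uploads the image of its vector under $\Pi_{n,i}$. The servers forward the sketches to the owner, which computes

$$
\tilde g_j=X_{n,j}+\sum_{i=1}^{\nu}\chi_i(j)\Big(\Pi_{n,i}\big(\bar X_n^i-\bar X_n^{i-1}\big)\Big)_{h_i(j)},\qquad j\in O_n. \tag{2}
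$$

*Step 4. Importance evaluation.* Steps 2 and 3 are run $R$ times independently, with the same owners. Let $\hat g_j$ be the median of the $R$ values of (2), and let $y=w-\hat g/(2L)$. The importance of weight $j$ is $|y_j|$. Each owner uploads $(j,\hat g_j)$ for its $s_0$ most important weights, or for all its weights if it has fewer.

*Step 5. Aggregation.* The cloud selects the set $I$ of the $s$ most important uploaded weights and sets $w^+=y_I$.

The output is the initial model of a uniformly random round.

### C. Computation and Communication Latency

An evaluation with mask $\mathcal M$ takes $\max\{W_0,|\mathcal M|\}/\mu$ seconds, and a device runs one evaluation at a time. Here $W_0\in[1,W]$ is the work that pruning cannot remove, such as the convolutional layers in [1]. The value $W_0=1$ describes fully pruned computation. The value $W_0=W$ describes devices that always pay for a full gradient.

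A device with bandwidth fraction $b_n$ uploads $b_nr$ bits per second, where $r$ is the Shannon rate of the whole band. The fractions in each cell sum to at most one. As in [1], the downlink, the fiber links, and all other processing take no time.

A *protocol* is any procedure that obeys these costs. Specifically:

- All nodes share random coins and see every bit that any server has received.
- The servers set the fractions $b_n$ at each instant from this public history.
- Device $n$ delivers one bit for each unit of $\int b_nr\,dt$. The value of a bit is fixed when its transmission begins.
- The masks, models, and bits of a device are arbitrary measurable functions of the public history and its own completed evaluations.

This class includes local updates, edge aggregation, asynchronous training, device selection, error feedback, and every form of compression.

## IV. Convergence Analysis and Problem Formulation

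### A. Convergence Analysis

**Assumption 1.** (Smoothness) The gradient $\nabla F$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** (Gradient Noise) For every $w$, $\mathbb E\,g(w,\xi)=\nabla F(w)$ and $\mathbb E\|g(w,\xi)-\nabla F(w)\|^2\le\sigma^2$.

The gradient need not vanish at the best pruned model. We therefore measure an $s$-sparse model $w$ by the number $\mathcal G(w)\ge0$ given by

$$
\mathcal G(w)^2=\max_{u\ s\text{-sparse}}\Big\{-6L\langle\nabla F(w),u-w\rangle-9L^2\|u-w\|^2\Big\}. \tag{3}
$$

This is $6L$ times the largest decrease that a quadratic upper model with curvature $3L$ promises for any combination of updating, pruning, and regrowing weights. It vanishes exactly at the $3L$-stationary points of [7], and in particular at every optimal pruned model. For $s=W$, it gives $\mathcal G(w)=\|\nabla F(w)\|$, the criterion of [1]. Taking $u$ to be a gradient step on the support of $w$ shows that

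$$
\mathcal G(w)\ge\|\nabla F(w)_{\operatorname{supp}w}\|. \tag{4}
$$

Throughout, we write

$$
S=\frac{\sigma^2}{\varepsilon^2},\qquad Q=\frac{L\Delta}{\varepsilon^2},\qquad U=\max\{W_0,s\},\qquad \ell=\ln(WSQ).
$$

We assume that $S\ge1$, that $N\le W$, and that $Q$ exceeds a sufficiently large absolute constant.

**Theorem 1:** Let $s\ge N$, and let $M\le\min\{N,S\}$ be a power of two. Under Assumptions 1 and 2, Algorithm 1 with the parameters of Appendix A and $\lceil96Q\rceil$ rounds returns an $s$-sparse $w$ that satisfies $\mathcal G(w)\le\varepsilon$ with probability at least $3/4$. Each round takes at most

$$
C\ell^5\left(\frac{SW}{N\mu}+\frac{SU}{M\mu}+\frac{sM}{Kr}\right) \tag{5}
$$

seconds.

*Proof:* See Appendix A.

### B. Problem Formulation

We optimize over all protocols. Call a deadline *feasible* if some protocol has the following property for every $F$ and $g$ that satisfy Assumptions 1 and 2. At the deadline, a designated device outputs an $s$-sparse $w$, and $\mathcal G(w)\le\varepsilon$ holds with probability at least $3/4$. The *minimax latency* $T^\star$ is the infimum of the feasible deadlines.

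A device knows everything that the servers know. Hence a lower bound on $T^\star$ also applies when the cloud must produce the output.

## V. Optimal Latency and Pruning Ratio

### A. Minimax Latency

**Theorem 2:** Define

$$
t^\star=\min\left\{\frac{SW}{\mu},\ \max\left\{\frac{SW}{N\mu},\ \frac U\mu,\ \frac{s}{Kr},\ \sqrt{\frac{SUs}{\mu Kr}}\right\}\right\}. \tag{6}
$$

If $s\ge\max\{N,C\ell^2\}$, then

$$
\frac{c\,Q\,t^\star}{\ln^{12}Q}\ \le\ T^\star\ \le\ C\ell^5\,Q\,t^\star. \tag{7}
$$

The lower bound does not require $s\ge N$.

*Proof:* See Appendix D, which uses Appendices B and C.

*Remark 1:* We always have $t^\star\ge SW/(N\mu)$. Even with unlimited bandwidth and $s$ of order $\ell^2$, training therefore takes as long as processing about $W\sigma^2L\Delta/\varepsilon^4$ weights across the network. This is the work of dense SGD. The hard losses have an $s$-sparse global minimizer by Lemma 3, so the cost comes from locating the right weights and not from a lack of model capacity.

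*Remark 2:* When the second entry of the minimum in (6) is the smaller one, the optimal team size is of order $\max\{1,SU/(\mu t^\star)\}$. Each device then retains $O(\ell\max\{U,W/N\})$ weights. Equal bandwidth fractions and one update per round are optimal up to the logarithmic factors in (7). In the other case, it is optimal for one device to train alone.

*Remark 3:* Suppose that the speeds and rates vary across devices within $[\mu,a\mu]$ and $[r,ar]$. The algorithm uses only the lower limits, and the converse uses only the upper limits. Thus (7) remains valid with its left side divided by $a$.

### B. Optimal Pruning Ratio

We now return to the design question of [1]: how little can be pruned under a latency threshold? Set $s_{\max}(t)=W$ if $t\ge SW/\mu$, and set $s_{\max}(t)=0$ if $t<\max\{SW/(N\mu),W_0/\mu\}$. For all other $t$, set

$$
s_{\max}(t)=\min\left\{W,\ \mu t,\ Krt,\ t\sqrt{\frac{\mu Kr}{S}},\ \frac{\mu Kr\,t^2}{SW_0}\right\}.
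$$

Let $\rho^\star(t)=1-s_{\max}(t)/W$.

**Theorem 3:** Let $T_{\rm th}$ be a threshold on the total latency. Under the conditions of Theorem 2,

$$
\rho\ge\rho^\star\!\left(\frac{T_{\rm th}}{C\ell^5Q}\right)\ \Longrightarrow\ T^\star\le T_{\rm th}\ \Longrightarrow\ \rho\ge\rho^\star\!\left(\frac{T_{\rm th}\ln^{12}Q}{cQ}\right).
$$

*Proof:* Substitute $U=\max\{W_0,s\}$ in (6) and solve each inequality for $s$. This shows that $t^\star\le t$ holds exactly when $s\le s_{\max}(t)$. The claim follows from (7). ∎

## VI. Comparison of Schemes

Define the speedup as $SW/(\mu t^\star)$, the gain over one device training alone. Let $\Gamma=KrS/\mu$ be the normalized uplink capacity. Suppose that $N\le S$ and $\Gamma\ge1$, both of which hold for small $\varepsilon$. Then $U/\mu$ and $s/(Kr)$ are dominated by the other terms in the maximum in (6). This gives (1) and Table I.

**Table I. Optimal speedup, up to logarithmic factors**

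| Scheme | Parameters | Speedup |
|---|---|---|
| Dense model, any compression | $s=W$ | $\min\{N,\ \sqrt\Gamma\}$ |
| Pruned model, full gradients, any compression | $W_0=W$ | $\min\{N,\ \sqrt{\Gamma/(1-\rho)}\}$ |
| Pruned model, pruned computation | $W_0\le s$ | $\min\{N,\ \sqrt\Gamma/(1-\rho)\}$ |

In each row, the second entry of the minimum is the largest network that the band can use efficiently. Relative to the first row, the gain from pruned computation is the square of the gain from compression. For example, if $\Gamma=1$ and $1-\rho=1/N$, pruned computation attains speedup $N$. Every protocol based on full gradients is then limited to about $\sqrt N$.

The reason is visible in (5). A device that examines fewer weights can average more samples on each of them. Fewer devices then need to report on the same weight, and the uplink load falls in proportion.

## VII. Conclusions

We determined the minimax latency of federated pruning in hierarchical wireless networks up to logarithmic factors. Pruning leaves the computation term unchanged, and it reduces the communication term by the square of the factor available to compression. These are worst-case statements for IID data and digital orthogonal access. The exact logarithmic factors, and the corresponding law for strongly heterogeneous devices, remain open.

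## Appendix A: Proof of Theorem 1

Let $C_1$ be a large absolute constant, let $C_2=4608$, and let $\theta=\varepsilon/\sqrt{C_2s}$. Set

$$
m=\left\lceil\frac{C_2S}{M}\right\rceil,\qquad s_0=\left\lceil\frac{C_1\ell s}{N'}\right\rceil,\qquad D_i=\left\lceil\frac{16\nu C_1\ell\,sM}{2^iN'}\right\rceil .
$$

Let $R$ be the least odd integer above $C_1\ell$. Sketch entries and the medians $\hat g_j$ are rounded to the nearest multiple of $\theta/(\nu+1)$, and $y$ is formed from the rounded $\hat g$. We first analyze the algorithm without limits on number length or round time. The actual protocol aborts if the limits found below are exceeded.

**Lemma 1:** Let $w$ and $w^+$ be $s$-sparse, and let $u$ attain the maximum in (3). Suppose that $\|(\hat g-\nabla F(w))_I\|\le\delta$ whenever $|I|\le2s$. Suppose also that $\|w^+-y\|\le\|u-y\|$, where $y=w-\hat g/(2L)$. Then

$$
F(w^+)\le F(w)-\frac{\mathcal G(w)^2}{6L}+\frac{\delta^2}{L}.
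$$

*Proof:* Every $2s$-sparse $x$ satisfies $|\langle\hat g-\nabla F(w),x\rangle|\le\delta^2/(2L)+L\|x\|^2/2$. Hence

$$
\begin{aligned}
F(w^+)-F(w)&\le\langle\hat g,w^+-w\rangle+L\|w^+-w\|^2+\tfrac{\delta^2}{2L}\\
&\le\langle\hat g,u-w\rangle+L\|u-w\|^2+\tfrac{\delta^2}{2L}\\
&\le\langle\nabla F(w),u-w\rangle+\tfrac{3L}{2}\|u-w\|^2+\tfrac{\delta^2}{L}.
\end{aligned}
$$

The first line uses smoothness, and the second is equivalent to $\|w^+-y\|\le\|u-y\|$. The last line equals $-\mathcal G(w)^2/(6L)+\delta^2/L$. ∎

**Lemma 2:** Given $w$, the following holds with probability at least $1-1/(2000Q)$. The round satisfies the hypotheses of Lemma 1 with $\delta^2=\varepsilon^2/96$, and $|O_n|\le C_1\ell W/N'$ for all $n$.

*Proof:* Fix a maximizer $u$ before the owners are drawn. Let $\sigma_j^2$ be the variance of $g_j(w,\xi)$, so that $\sum_j\sigma_j^2\le\sigma^2$. Consider the quantities

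$$
|O_n|,\qquad |O_n\cap\operatorname{supp}u|,\qquad A_{n,i}=\sum_{j\in O_n}\min\Big\{1,\frac{\sigma_j^2}{m2^i\theta^2}\Big\}.
$$

Each is a sum of independent $[0,1]$-valued variables. Their means are at most $W/N'$, $s/N'$, and $sM/(2^iN')$, and each of these bounds is at least one.

A sum $X$ of this kind with $\mathbb EX\le\bar x$ satisfies $\mathbb Ee^X\le e^{2\bar x}$. For $\bar x\ge1$, this gives $\Pr(X>C_1\ell\bar x)\le e^{2-C_1\ell}$. Therefore, except with probability $1/(4000Q)$, every quantity above is at most $C_1\ell$ times its bound. Condition on such owners.

Fix $j\in O_n$ and ignore rounding. The sum in (2) telescopes to $\tilde g_j=\bar X^\nu_{n,j}+E_j$, where

$$
E_j=\sum_{i=1}^\nu\ \sum_{j'\in O_n\setminus\{j\}}\mathbf 1\{h_i(j')=h_i(j)\}\,\chi_i(j)\chi_i(j')\,\big(\bar X_n^i-\bar X_n^{i-1}\big)_{j'} .
$$

The last factor has mean zero and variance $\sigma_{j'}^2/(m2^i)$. Given the hashes, the random signs make the terms of $E_j$ orthogonal. Apply Chebyshev's inequality given the hashes, use the subadditivity of $\min\{1,\cdot\}$, and average over the hashes. This gives

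$$
\Pr(|E_j|>\theta)\le\sum_{i=1}^\nu\frac{A_{n,i}}{D_i}\le\frac1{16}.
$$

Also, $|\bar X_{n,j}^\nu-\nabla_jF(w)|\le4\sigma_j/\sqrt{mM}$ with probability at least $15/16$. Each repetition thus meets both bounds with probability at least $7/8$. By Hoeffding's inequality, a majority of the repetitions do so except with probability $e^{-R/4}$.

Rounding changes $\hat g_j$ by at most $\theta$ in total. Hence, except with probability $We^{-R/4}\le1/(4000Q)$,

$$
|\hat g_j-\nabla_jF(w)|\le\frac{4\sigma_j}{\sqrt{mM}}+2\theta\qquad\text{for all }j.
$$

On any set of at most $2s$ weights, the squared error is then at most $32\sigma^2/(mM)+16s\theta^2\le48\varepsilon^2/C_2=\varepsilon^2/96$.

Finally, $\operatorname{supp}u$ has at most $s_0$ elements in each $O_n$. Replace them by equally many of the most important elements of $O_n$. The result is a set of at most $s$ uploaded weights on which $y$ has at least as much norm as on $\operatorname{supp}u$. The set $I$ of Step 5 has at least as much again. So $\|w^+-y\|\le\|y_{(\operatorname{supp}u)^c}\|\le\|u-y\|$. ∎

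**Accuracy.** There are at most $97Q$ rounds, so Lemma 2 applies to all of them with probability at least $0.95$. On this event, summing Lemma 1 shows that the average of $\mathcal G^2$ over the rounds is at most $6L\Delta/(96Q)+6\delta^2=\varepsilon^2/8$. A random round then has $\mathcal G>\varepsilon$ with probability at most $1/8$.

**Number length.** On the same event, every iterate has $F(w)\le F(0)+2\Delta$. Therefore $\|\nabla F(w)\|^2\le2L(F(w)-\inf F)\le6L\Delta$. By Markov's inequality, all the vectors $X_n$ lie within $\sigma\sqrt{9700QRN}$ of their conditional means, except with probability $0.01$. Every uploaded number is then at most $(WSQ)^C$ rounding steps in magnitude, so $C\ell$ bits encode it. The total failure probability is below $1/4$.

**Latency.** Every mask has at most $s+C_1\ell WM/N'$ weights, and $m\le(C_2+1)S/M$ because $M\le S$. The computation in a round therefore takes at most $C\ell^2\big(SU/(M\mu)+SW/(N\mu)\big)$ seconds.

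A device is among the first $2^i$ team members for exactly $2^i$ owners. It uploads at most $R\sum_i2^iD_i+2s_0\le C\ell^4sM/N$ numbers at rate $Kr/N$. This takes at most $C\ell^5sM/(Kr)$ seconds, which proves (5). ∎

## Appendix B: The Hard Loss Function

The function below forces a protocol to learn a long sequence of hidden vectors, called keys, one after another. At any point only a few keys are in use, and together they fit in $s$ weights.

Fix positive integers $H,d,V$ with $2Hd\le s$ and $2HdV\le W$. Reserve $2H$ disjoint sets of $dV$ coordinates, called *registers*. There are two registers for each level $i=1,\dots,H$.

A *block* of level $0$ is an empty list. A block of level $i$ is a list $(\mathcal A,a,\mathcal B,e)$, where $\mathcal A$ and $\mathcal B$ are disjoint blocks of level $i-1$, and $a$ and $e$ are new indices of level $i$. Take one block of level $H$, and number its indices from left to right as $1,\dots,\bar k$. Exactly $2^H$ of them have level $1$, including index $1$.

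All indices of level $i$ in position $a$ share the first register of that level. Those in position $e$ share the second. Each index $k$ has a *key* $v_k$, supported on at most $d$ coordinates of its register. The keys are *regular* if $3/4\le\|v_k\|^2\le2$ for all $k$.

Let $\gamma_i=2^{i-1}$ and $\Lambda_i=9i\gamma_i$. For an index $k$ of level $i$, let $x^{(k)}$ be the restriction of $x$ to its register, and put

$$
p_k(x)=\frac{x^{(k)}}{\sqrt{\gamma_i+\|x^{(k)}\|^2}},\qquad z_k(x)=\langle p_k(x),v_k\rangle .
$$

Fix smooth monotone functions $\Psi,\alpha,\beta:\mathbb R\to[0,1]$ with these properties:

- $\Psi=0$ on $(-\infty,\frac18]$, $\Psi=1$ on $[\frac14,\infty)$, and $\Psi'\ge1$ on $[\frac{10}{64},\frac{14}{64}]$.
- $\alpha=1$ on $(-\infty,\frac{10}{64}]$, and $\alpha=0$ on $[\frac{11}{64},\infty)$.
- $\beta=0$ on $(-\infty,\frac{13}{64}]$, and $\beta=1$ on $[\frac{14}{64},\infty)$.

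For a nonempty block $\mathcal A$ with last index $k$, let $\Psi_{\mathcal A}=\Psi(z_k)$. For the empty block, let $\Psi_{\mathcal A}=1$ and $f_{\mathcal A}=0$. The function of a block $(\mathcal A,a,\mathcal B,e)$ of level $i$ is

$$
\begin{aligned}
f={}&\alpha(z_a)\Big[f_{\mathcal A}+\gamma_i\big(4-\Psi_{\mathcal A}\cdot(2+z_a)\big)\Big]+\beta(z_a)\Big[f_{\mathcal B}+\gamma_i\big(4-\Psi_{\mathcal B}\cdot(2+z_e)\big)\Big]\\
&+\big(1-\beta(z_a)\big)(\Lambda_{i-1}+4\gamma_i)+\gamma_i\big(1-\Psi(z_a)\big).
\end{aligned}\tag{8}
$$

With $f$ the function of the top block, define $\Phi(x)=f(z(x))+\|x\|^2/2$.

**Lemma 3:** For regular keys, the following statements hold.

(a) $\Phi\ge0$ and $\Phi(0)\le\Lambda_H$. The gradient $\nabla\Phi$ is $L_0$-Lipschitz, where $L_0=CH^2\ge1$.

(b) $\Phi$ has an $s$-sparse global minimizer.

(c) Let $\mathcal G_\Phi$ be the measure (3) for $\Phi$, with $L_0$ in place of $L$. If $x$ is $s$-sparse and $z_{\bar k}(x)<1/4$, then $\mathcal G_\Phi(x)\ge1/(50L_0)$.

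*Proof:* **Range and smoothness.** We have $|z_k|<2$. By induction, both brackets in (8) lie in $[0,\Lambda_{i-1}+4\gamma_i]$, and $0\le f\le2\Lambda_{i-1}+9\gamma_i=\Lambda_i$.

For an index of level $i$, we have $\|\nabla z_k\|\le C/\sqrt{\gamma_i}$ and $\|\nabla^2z_k\|\le C/\gamma_i$. Let $G_i$ and $G_i'$ be the suprema of the gradient and Hessian norms, in $x$, of the functions of level $i$. Near any point, one of $\alpha(z_a)$ and $\beta(z_a)$ vanishes identically. The product rule therefore gives

$$
G_i\le G_{i-1}+Ci\sqrt{\gamma_i},\qquad G_i'\le G_{i-1}'+CG_{i-1}/\sqrt{\gamma_i}+Ci .
$$

Hence $G_i\le Ci\sqrt{\gamma_i}$ and $G_H'\le CH^2$, which proves (a).

**Derivatives in $z$.** By the bounds on the brackets, the terms containing $\alpha'$ and $\beta'$ in $\partial f/\partial z_a$ contribute a nonpositive amount. So

$$
-\partial f/\partial z_a\ge\gamma_i\big(\alpha(z_a)\Psi_{\mathcal A}+\Psi'(z_a)\big). \tag{9}
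$$

It follows by induction that $f$ is nonincreasing in every $z_k$.

Call an index $k$ of level $i$ *driven* if $z_k\le1/4$ and $-\partial f/\partial z_k\ge\gamma_i$. We claim that every block with $z_e<1/4$ contains a driven index. There are three cases.

- If $z_a\in[\frac{10}{64},\frac{14}{64}]$, then $a$ is driven by (9).
- If $z_a<\frac{10}{64}$, then $\alpha(z_a)=1$. When $\Psi_{\mathcal A}=1$, the index $a$ is driven by (9). Otherwise the last variable of $\mathcal A$ is below $1/4$, and $\mathcal A$ has a driven index by induction. That index stays driven in $f$, since the term added to $f_{\mathcal A}$ is nonincreasing.
- If $z_a>\frac{14}{64}$, then $\beta(z_a)=1$. When $\Psi_{\mathcal B}=1$, the index $e$ is driven. Otherwise the same induction applies to $\mathcal B$.

Define the *active* indices of a block as $a$, $e$, and the active indices of one sub-block. The sub-block is $\mathcal A$ if $z_a<\frac{12}{64}$, and $\mathcal B$ otherwise. Each register has exactly one active index, and $\partial f/\partial z_k=0$ for all inactive $k$. Let $J$ be the union of the supports of the active keys, so that $|J|\le2Hd\le s$.

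**The gradient on a register.** Consider a register of level $i$ with active index $k$. Write $p,v,z$ for $p_k,v_k,z_k$, and put

$$
\psi=(1-\|p\|^2)^{-1/2},\qquad \eta=-\gamma_i^{-1}\,\partial f/\partial z_k\ge0.
$$

Then $x^{(k)}=\sqrt{\gamma_i}\,\psi p$, and the restriction of $\nabla\Phi(x)$ to the register is

$$
\nabla^{(k)}=\sqrt{\gamma_i}\,\Big(\psi p-\frac\eta\psi(v-zp)\Big). \tag{10}
$$

Outside the support of $v$, its entries are $(1+\eta z/\psi^2)x_j$. If $z\ge0$, these are at least $|x_j|$ in magnitude. If $z<0$, then

$$
\langle\nabla^{(k)},x^{(k)}\rangle=\|x^{(k)}\|^2-\gamma_i\eta z/\psi^2\ge\|x^{(k)}\|^2.
$$

In both cases, $\|x^{(k)}_{J^c}\|\le\|\nabla^{(k)}_{\operatorname{supp}x}\|$. On coordinates outside all registers, the gradient equals $x$. Moreover, the gradient vanishes outside $J\cup\operatorname{supp}x$. Summing over the registers, we obtain

$$
\max\big\{\|x_{J^c}\|,\ \|\nabla\Phi(x)_{J^c}\|\big\}\le\|\nabla\Phi(x)_{\operatorname{supp}x}\|. \tag{11}
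$$

In particular, every stationary point is $s$-sparse. Since $\Phi$ is coercive, (b) follows.

**Proof of (c).** Let $k$ be a driven index. It is active, and it has $\eta\ge1$ and $z\le1/4$. Put $P=\|p\|^2$. From $z^2\le P\|v\|^2$, we get

$$
\langle v-zp,\,v-p\rangle=\|v\|^2-z^2-z(1-P)\ge(1-P)(\|v\|^2-z)\ge\tfrac12(1-P).
$$

By (10),

$$
\langle\nabla^{(k)},p-v\rangle\ge\sqrt{\gamma_i}\,\psi\Big(P-\tfrac14+\tfrac12(1-P)^2\Big)\ge\tfrac14 .
$$

As $\|p-v\|\le5/2$, it follows that $\|\nabla\Phi(x)\|\ge1/10$.

Now use $u=(x-\nabla\Phi(x)/(3L_0))_J$ in (3). Together with (11) and (4), this yields

$$
\mathcal G_\Phi(x)^2\ge\|\nabla\Phi(x)\|^2-\|(3L_0x-\nabla\Phi(x))_{J^c}\|^2\ge\tfrac1{100}-(3L_0+1)^2\mathcal G_\Phi(x)^2 .
$$

Since $1+(3L_0+1)^2\le25L_0^2$, statement (c) follows. ∎

**Lemma 4:** For every $k$, there are a vector $g_k(x)$ and a matrix $A_k(x)$, determined by $x$ and $v_1,\dots,v_{k-1}$, such that

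$$
\nabla\Phi(x)=g_k(x)+A_k(x)v_k\qquad\text{whenever } z_j(x)<\tfrac18\text{ for all }j\ge k .
$$

If $k$ has level $1$, two further statements hold.

(a) For regular keys, $\|A_k(x)\|\le C_3$ for an absolute constant $C_3$.

(b) If $x$ is supported on $\mathcal M$, then $(A_k(x)v)_{\mathcal M}$ depends on $v$ only through $v_{\mathcal M}$.

*Proof:* We claim that $f=f^{(k)}-\Omega_kz_k$ on the stated open set, where $f^{(k)}$ and $\Omega_k$ are smooth functions of $z_1,\dots,z_{k-1}$. This follows by induction from (8).

- If $k\in\mathcal A$, then $\alpha(z_a)=1$ and $\beta(z_a)=\Psi(z_a)=\Psi_{\mathcal A}=0$. So $f-f_{\mathcal A}$ is constant.
- If $k=a$, the claim holds with $\Omega_k=\gamma_i\Psi_{\mathcal A}$.
- If $k\in\mathcal B$, then $\Psi_{\mathcal B}=0$. So $f-\beta(z_a)f_{\mathcal B}$ depends only on indices up to $a$.
- If $k=e$, the claim holds with $\Omega_k=\gamma_i\beta(z_a)\Psi_{\mathcal B}$.

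Set $g_k=\nabla_xf^{(k)}$ and $A_kv=-\nabla_x(\Omega_k\langle p_k,v\rangle)$. At level $1$, for $v$ in the register of $k$,

$$
A_kv=-\Omega_k\sqrt{1-\|p_k\|^2}\,\big(v-\langle p_k,v\rangle p_k\big)-\langle p_k,v\rangle\nabla_x\Omega_k .
$$

Here $\Omega_k$ is a product of factors $\beta(z_j)$ with at most one index from each level. Hence $0\le\Omega_k\le1$ and $\|\nabla_x\Omega_k\|\le\sum_iC/\sqrt{\gamma_i}\le C$, which gives (a). Statement (b) holds because $p_k(x)$ is supported on $\operatorname{supp}x$. ∎

## Appendix C: The Cost of Learning One Key

Fix $S'>0$. We use two distributions for a key $v$ and its noisy copies $\tilde v$. Given $v$, the copies are independent, with $\mathbb E\tilde v=v$ and $\mathbb E\|\tilde v-v\|^2=S'$.

*Sparse keys.* Split the register into $d$ groups of $V$ coordinates. Independently in each group, one uniformly random coordinate equals $\pm1/\sqrt d$ with a uniform sign, and the others are zero. A copy keeps each coordinate independently with probability $\pi=1/(1+S')$ and multiplies it by $1/\pi$. The remaining coordinates are set to zero.

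*Gaussian keys.* On $d$ fixed coordinates of the register, $v\sim\mathcal N(0,I/d)$ and $\tilde v\sim\mathcal N(v,S'I/d)$.

For both distributions, the Hoeffding or Gaussian tail bound gives

$$
\Pr\big(\langle p,v\rangle\ge\tfrac18\big)\le e^{-d/128}\qquad\text{for fixed }p\text{ with }\|p\|\le1. \tag{12}
$$

**Lemma 5:** Let $v$ be a sparse key. An agent adaptively makes at most $2^{-12}dV/\pi$ *probes*, each of which reads one coordinate of a fresh copy. It then outputs $p$ with $\|p\|\le1$. Then $\Pr(\langle p,v\rangle\ge1/8)\le2e^{-d/1024}$.

*Proof:* Call a group *found* once a probe in it returns a nonzero value. Suppose that an unfound group has received $n_j$ probes at coordinate $j$. The posterior probability that $j$ is its nonzero coordinate is

$$
\frac{(1-\pi)^{n_j}}{\sum_{j'}(1-\pi)^{n_{j'}}},
$$

and the denominator is at least $V-\pi\sum_{j'}n_{j'}$.

Call a probe *early* if its group has received at most $V/(2\pi)$ previous probes. Given the past, an early probe finds a new group with probability at most $2\pi/V$. The number $X$ of groups found by early probes therefore satisfies $\mathbb Ee^X\le e^{(e-1)d/2048}\le e^{d/1024}$. So $X\le d/512$ except with probability $e^{-d/1024}$. At most $d/2048$ groups receive a probe that is not early.

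Outside the exceptional event, at most $d/256$ groups are found. They contribute at most $1/16$ to $\langle p,v\rangle$. Given the observations and all the locations, the signs of the unfound groups are independent and uniform. By Hoeffding's inequality, these groups contribute $1/16$ or more with probability at most $e^{-d/512}$. ∎

The next proof uses Borell's reverse hypercontractive inequality [18] in the following form. Let $Z$ and $Z'$ be independent standard Gaussian vectors, let $0<\lambda<1$, and let $\varphi$ be measurable with values in $[0,1]$. Then

$$
\mathbb E_Z\ln\mathbb E_{Z'}\varphi\big(\sqrt\lambda Z+\sqrt{1-\lambda}Z'\big)\ \ge\ \frac{\ln\mathbb E\big[\varphi(Z)^{1-\lambda}\big]}{1-\lambda}\ \ge\ \frac{\ln\mathbb E\varphi(Z)}{1-\lambda}. \tag{13}
$$

**Lemma 6:** Let $v$ be a Gaussian key, and give each device $m$ copies. The devices write at most $B$ public bits. The previous bits determine the next writer and when to stop. Each bit is a function of the previous bits and the writer's copies. Device $1$ then computes $p$, with $\|p\|\le1$, from the bits and its own copies. If

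$$
m\le2^{-12}S'\qquad\text{and}\qquad mB\le2^{-22}S'd,
$$

then $\Pr(\langle p,v\rangle\ge1/8)\le2e^{-d/2048}$.

*Proof:* The case $m=0$ is (12), so let $m\ge1$. The sample mean of device $n$ is $Y_n=v+\tau Z_n$, where $\tau^2=S'/(md)$ and the $Z_n$ are independent standard Gaussian vectors. The deviations of the copies from their sample means are independent of $v$ and of all the $Y_n$.

Put $\lambda=2048m/S'\le1/2$. Define a second experiment, with probability $\Pr'$, in which

$$
v'=v+\tau\sqrt\lambda\,Z,\qquad Y_n=v'+\tau\sqrt{1-\lambda}\,Z_n\quad(n\ne1),
$$

for one further standard Gaussian vector $Z$. The deviations, and the copies of device $1$, are unchanged.

Condition on $v$ and on the copies of device $1$. The inputs that produce a given transcript $b$ form a product set. So, for a transcript consistent with device $1$, there are functions $\varphi_{n,b}$ with values in $[0,1]$ such that

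$$
\Pr(b)=\prod_{n\ne1}\mathbb E\varphi_{n,b}(Z_n),\qquad {\Pr}'(b)=\mathbb E_Z\prod_{n\ne1}\mathbb E_{Z_n}\varphi_{n,b}\big(\sqrt\lambda Z+\sqrt{1-\lambda}Z_n\big).
$$

Jensen's inequality and (13) give $\Pr'(b)\ge\Pr(b)^{1/(1-\lambda)}\ge\Pr(b)^{1+2\lambda}$.

Under the conditioning, the event $\mathcal S=\{\langle p,v\rangle\ge1/8\}$ is a set of at most $2^B$ transcripts. By Hölder's inequality,

$$
{\Pr}'(\mathcal S)\ge2^{-2\lambda B}\Pr(\mathcal S)^{1+2\lambda}\ge e^{-d/1024}\Pr(\mathcal S)^2 . \tag{14}
$$

By convexity, the outer inequality remains true when the conditioning is removed.

In the second experiment, $p$ and $v$ are conditionally independent given $(v',Y_1)$. These two observations have noise variances $2048/d$ and at least $4096/d$ per coordinate. Hence $\hat v=\mathbb E[v\mid v',Y_1]$ is a centered isotropic Gaussian vector with variance at most $1/(1024d)$ per coordinate. The residual $v-\hat v$ is independent of $p$ and has variance at most $1/d$ per coordinate. Thus

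$$
{\Pr}'(\mathcal S)\le{\Pr}'\big(\|\hat v\|\ge\tfrac1{16}\big)+{\Pr}'\big(\langle p,v-\hat v\rangle\ge\tfrac1{16}\big)\le e^{-d/2}+e^{-d/512}.
$$

Substituting this in (14) proves the lemma. ∎

## Appendix D: Proof of Theorem 2

### Upper bound

Let $t$ be the inner maximum in (6). Let $M$ be the largest power of two that does not exceed $\max\{1,SU/(\mu t)\}$. Since $t\ge SU/(N\mu)$ and $t\ge U/\mu$, we have $M\le\min\{N,S\}$. Moreover,

$$
\frac{SU}{M\mu}\le2t,\qquad \frac{sM}{Kr}\le\max\Big\{\frac s{Kr},\frac{SUs}{\mu Kr\,t}\Big\}\le t .
$$

Theorem 1 then gives $T^\star\le C\ell^5Qt$.

Alternatively, one device can work alone. It averages $\lceil96S\rceil$ full gradients into $\hat g$ and keeps the $s$ entries of $w-\hat g/(2L)$ with the largest magnitudes. Lemma 1 applies with $\delta=\|\hat g-\nabla F(w)\|$, and $\mathbb E\delta^2\le\varepsilon^2/96$. After $\lceil96Q\rceil$ rounds, a random iterate has $\mathbb E\mathcal G^2\le\varepsilon^2/8$. Hence $T^\star\le CQSW/\mu$ as well.

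### Lower bound

**Step 1. Scaling.** Let $H$ be the largest integer with $10^4L_0^3\Lambda_H\le Q$, where $L_0=CH^2$ is from Lemma 3. Then $1\le H\le\log_2Q$ and $2^H\ge cQ/\ln^7Q$. Set

$$
d=\Big\lfloor\frac s{2H}\Big\rfloor,\qquad V=\Big\lfloor\frac W{2Hd}\Big\rfloor,\qquad \omega=100L_0\varepsilon,\qquad S'=\frac{\sigma^2}{C_3^2\omega^2}.
$$

These satisfy $d\ge s/(4H)$, $dV\ge W/(4H)$, and $S'\ge cS/H^4$. Since $s\ge C\ell^2$, we may take $d$ to exceed any fixed multiple of $\ell$. Define

$$
F(w)=\frac{\omega^2L_0}{L}\,\Phi(x),\qquad x=\frac{Lw}{\omega L_0}.
$$

For regular keys, $F$ satisfies Assumption 1. Also, $\nabla F(w)=\omega\nabla\Phi(x)$ and $\mathcal G(w)=\omega\mathcal G_\Phi(x)$. By Lemma 3,

$$
\mathcal G(w)\ge2\varepsilon\qquad\text{for every $s$-sparse $w$ with } z_{\bar k}(x)<\tfrac14. \tag{15}
$$

**Step 2. The stochastic gradient.** Let $k(x)=1+\max\{j:z_j(x)\ge1/8\}$, where the maximum of the empty set is $0$. If $k=k(x)\le\bar k$, set

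$$
g(w,\xi)=\omega\big(g_k(x)+A_k(x)\tilde v_k\big). \tag{16}
$$

Here $\tilde v_k$ is a fresh copy of $v_k$ if $k$ has level $1$, and $\tilde v_k=v_k$ otherwise. If $k(x)>\bar k$, the exact gradient is returned. By Lemma 4, Assumption 2 holds for regular keys.

**Step 3. Choice of keys.** Put

$$
t_{\rm sp}=\max\Big\{\frac{SW}{N\mu},\ \min\Big\{\frac{SW}\mu,\frac s{Kr}\Big\}\Big\},\qquad t_{\rm G}=\max\Big\{\frac U\mu,\ \min\Big\{\frac{SU}\mu,\sqrt{\frac{SUs}{\mu Kr}}\Big\}\Big\}.
$$

The square root is the geometric mean of $SU/\mu$ and $s/(Kr)$. If it exceeds the first of these, it is smaller than the second. It follows that $t^\star\le\max\{t_{\rm sp},t_{\rm G}\}$.

Draw independent sparse keys if $t^\star\le t_{\rm sp}$, and independent Gaussian keys otherwise. Let $t_0=c_1t^\star/H^5$ for a small absolute constant $c_1$.

Sparse keys are always regular. Call a Gaussian key *flat* if its restriction to any set of at most $c_0d$ coordinates has norm below $1/8$. For a small absolute constant $c_0$, a chi-square bound and a union bound show that flatness fails with probability at most

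$$
(e/c_0)^{c_0d}\,2^{c_0d/2}\,e^{-d/256}\le e^{-d/512}.
$$

Regularity fails with probability at most $2e^{-cd}$. So all Gaussian keys are regular and flat with probability at least $0.95$.

**Step 4. Time windows.** Fix a protocol. A *query* is a model at which an evaluation begins, or the final output. For $k=1,\dots,\bar k$, define

$$
T_k=t_0\cdot\big|\{j:2\le j\le k,\ j\text{ has level }1\}\big|.
$$

Then $T_1=0$ and $T_{\bar k}=(2^H-1)t_0$. Each device makes at most $\mu T_{\bar k}+2\le3QSW$ queries before $T_{\bar k}$.

Let $\mathcal E_k$ be the event that every query made before $T_k$ has $z_j<1/8$ for all $j\ge k$. The event $\mathcal E_1$ is certain. If $k$ has level at least $2$, then $T_k=T_{k-1}$ and $\mathcal E_{k-1}\subseteq\mathcal E_k$.

Now fix $k\ge2$ of level $1$. Define an *auxiliary run* with the same coins and copies, in which (16) is applied with a modified $k(x)$. For queries before $T_{k-1}$, the maximum that defines $k(x)$ ranges over $j\le k-2$. For later queries, it ranges over $j\le k-1$.

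On $\mathcal E_{k-1}\setminus\mathcal E_k$, the two runs agree up to and including the first query that violates $\mathcal E_k$. It therefore suffices to bound the probability of such a query in the auxiliary run. That run is independent of the keys $v_j$ with $j>k$, so (12) covers those keys.

**Step 5. The current key.** We show that any fixed query of the auxiliary run, identified by its device and serial number, satisfies

$$
\Pr\big(\text{it is made before }T_k\text{ and has }z_k\ge\tfrac18\big)\le2e^{-d/2048}. \tag{17}
$$

In the Gaussian case, we prove this conditionally on $v_{k-1}$ being flat.

Condition on the coins and on the earlier keys with all their copies. The auxiliary run is then deterministic before $T_{k-1}$, and so are the bits whose transmission began before that time. At most $Krt_0$ other bits arrive before $T_k$.

Call an evaluation *informative* if it uses a copy of $v_k$. Such an evaluation begins at or after $T_{k-1}$, and its model has $z_{k-1}\ge1/8$.

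*Sparse keys.* By Lemma 4(b), an informative evaluation with mask $\mathcal M$ can be simulated with at most $|\mathcal M|$ probes. Each device therefore completes at most $\mu t_0$ probes before $T_k$. The budget in Lemma 5 is at least $cSW/H^5$. There are two cases.

- Suppose that $t^\star\le SW/(N\mu)$. The whole network makes at most $N\mu t_0\le c_1SW/H^5$ probes. Treating it as one agent, Lemma 5 gives (17).
- Otherwise $t^\star\le\min\{SW/\mu,s/(Kr)\}$. Each device is then within the budget, and $Krt_0\le d/2048$. Fix a string of $\lfloor Krt_0\rfloor$ bits, and run the device as if the public bits of the window were read from this string. The device becomes a single agent, to which Lemma 5 applies. Its actual behavior coincides with one of these runs. A union bound over the strings gives $2^{d/2048}\cdot2e^{-d/1024}$, which implies (17).

*Gaussian keys.* Since $v_{k-1}$ is flat, a model with $z_{k-1}\ge1/8$ has more than $c_0d$ nonzero weights. An informative evaluation thus takes at least $\max\{W_0,c_0d\}/\mu\ge cU/(H\mu)$ seconds. Each device completes at most $m=\lfloor CH\mu t_0/U\rfloor$ of them before $T_k$.

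If $t^\star\le U/\mu$, then $m=0$. Otherwise $t^\star\le SU/\mu$ and $(t^\star)^2\le SUs/(\mu Kr)$, so that

$$
m\le\frac{Cc_1S}{H^4}\le2^{-12}S',\qquad m\,Krt_0\le\frac{Cc_1^2Ss}{H^9}\le2^{-22}S'd .
$$

Give each device its $m$ copies in advance. Order the bits by arrival time, breaking ties by device number. The schedule depends only on the public history, so the window is a procedure of the kind in Lemma 6. That lemma gives (17).

**Step 6. Conclusion.** Sum (12) and (17) over all windows, devices, queries, and keys. There are at most $(WSQ)^C$ terms, and $d$ is a large multiple of $\ell$, so the sum is at most $0.05$. With probability at least $0.9$, the keys are therefore regular and $\mathcal E_{\bar k}$ holds.

By averaging, there is a fixed regular choice of keys for which $\mathcal E_{\bar k}$ has probability at least $0.9$. This instance satisfies Assumptions 1 and 2. By (15), any $s$-sparse output produced before $T_{\bar k}$ has $\mathcal G(w)\ge2\varepsilon$ on that event. Hence

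$$
T^\star\ge(2^H-1)\,t_0\ge\frac{c\,Q\,t^\star}{\ln^{12}Q}. \qquad ∎
$$
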